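# Implicit Function Theorems for Degenerate Systems of Convex Inequalities

Claude

*Autonomous unpublished manuscript*

## PREFACE

A system of inequalities may have exactly one solution for each value of a parameter. The usual way to differentiate this solution is to linearize the inequalities. When the linearized system is degenerate, one expects fractional powers of the parameter to appear, and the derivative to be lost.

This report proves that fractional powers do not appear if the inequalities are analytic and are convex in the unknowns. It also determines how many derivatives of the data can take the place of analyticity when an error bound is available.

## SUMMARY

Consider finitely many real analytic inequalities, convex in the unknowns and depending on one parameter $t$. If solutions converge to a point of the domain along some sequence $t\downarrow0$, then for small $t\ge0$ there is a solution given by a convergent power series in $t$. No constraint qualification is needed.

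The functions that occur as unique solutions of such systems are characterized. In a convex analytic program with a convergent sequence of minimizers, the first fractional power in the optimal value, if there is one, has a negative coefficient.

For convex data of class $C^k$ with a uniform error bound of exponent $1/d$, where $1\le d\le k$, a solution has a polynomial expansion with remainder $o(t^{k/d})$. For positive integers $N$ and $d$, an expansion of order $N$ is guaranteed exactly when $k\ge Nd$.

Examples show that the conclusions fail for quasiconvex data, for smooth data without an error bound, and jointly in two parameters.

## CONTENTS

I. Introduction
II. The Convex Case, Motivation
III. Proofs of Theorems 1 and 2
IV. Unique Solutions and Convex Programs
V. Lower Bounds and Examples
Appendix: An Expansion for Convergent Sequences
References

## I. INTRODUCTION

Let $U\subseteq E^n$ be open and convex. We study the system

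$$g_i(y,t)\le0,\qquad i=1,\dots,r,\tag{1}$$

in the unknown $y\in U$, where $t$ is a real parameter near zero. Its solution set is denoted by $S(t)$.

Bigelow and Shapiro (Ref. 1, Appendix) showed that a continuous solution $y(t)$ has a right-hand derivative if the linearization of (1) has exactly one solution. We ask how far this hypothesis can be weakened.

It cannot simply be omitted, since the two inequalities $\pm(y^3-t)\le0$ define $t^{1/3}$. Convexity might seem to be of no help, since $t^{1/3}$ also minimizes the convex function $y^4/4-ty$. Nevertheless, no system of analytic inequalities convex in $y$ has $t^{1/3}$ as its unique solution. For such systems, uniqueness of the solution alone gives a convergent power series on each side of zero.

Section II describes the idea and states the two basic theorems, one for analytic data and one for data of class $C^k$. Section III proves them. Section IV treats unique solutions and optimization problems. Section V gives lower bounds on the smoothness required, together with the other examples. The Appendix contains a lemma on sequences which replaces fractional power series in the $C^k$ case.

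The theorem of Ref. 1 needs neither convexity nor more than one derivative, so our results do not contain it. Much of the later theory assumes a constraint qualification. Robinson's condition (Ref. 2), applied to (1), gives $S(t)$ an interior and so excludes unique solutions. Constant rank conditions (Ref. 3) allow unique solutions but exclude even $(y-t)^2\le0$. Hölder estimates for degenerate problems are given in Refs. 4 and 5.

For general analytic data one has expansions in fractional powers (Refs. 6 and 7). Integer powers are known to suffice for linear inequalities (Refs. 7 and 8), and Ref. 9 studies when linear inequalities have smooth solutions. To our knowledge, the extension to nonlinear convex inequalities is new.

Two older results have a similar character. One is Rellich's theorem that the eigenvalues of an analytic symmetric matrix involve no fractional powers (Ref. 10). The other is McNeal's theorem that the order of contact of complex curves with a convex boundary can be tested on complex lines (Ref. 11). Our use of dominant terms comes from the classical Newton polygon method.

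## II. THE CONVEX CASE, MOTIVATION

Unless otherwise stated, each $g_i$ is defined and continuous on $U\times(-s,s)$ and is **convex in $y$ for each $t\ge0$**. No convexity in $t$ is assumed. We first argue informally.

Suppose (1) has a solution in powers of $t^{1/b}$. Collecting terms, we can write it as

$$y=a_0(t)+a_1(t)\eta_1+\dots+a_{b-1}(t)\eta_{b-1},\qquad \eta_j=t^{(b-j)/b},\tag{2}$$

with analytic vectors $a_j$. Discarding the $\eta_j$ need not leave a solution. For instance, $y_1^2\le y_2$ is satisfied by

$$y_1=t^{1/3}-t^{2/3},\qquad y_2=t^{2/3}-2t+t\cdot t^{1/3},$$

but not by $(0,-2t)$.

Instead, regard the $\eta_j$ as new unknowns. The inequalities remain convex in them. The quantities $1,\eta_1,\dots,\eta_{b-1}$ have different orders of magnitude, even after multiplication by integer powers of $t$. Hence at most one of the dominant terms of an inequality is constant or linear in the new unknowns.

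By convexity, the other dominant terms have a nonnegative sum. The single constant or linear term must therefore be the one that makes the inequality hold. It turns out to retain this role when each $\eta_j$ is replaced by a small multiple of its chord over a short interval $[0,t_1]$. This replacement makes (2) analytic.

**THEOREM 1.** *Let the $g_i$ be real analytic. Suppose that $y^\nu\in S(t_\nu)$, where $t_\nu\downarrow0$ and $y^\nu\to y_0\in U$. Then there is a function $y(t)$, analytic near $0$, with $y(0)=y_0$ and $y(t)\in S(t)$ for all small $t\ge0$.*

For data of class $C^k$ we use an *error bound of order $d$*:

$$\operatorname{dist}(y,S(t))^d\le C\max\{0,g_1(y,t),\dots,g_r(y,t)\}\tag{3}$$

for all $y$ near $y_0$ and all small $t>0$. The distance to the empty set is infinite, so (3) includes solvability.

The linearized system is replaced by the following conditions on a polynomial curve $q$:

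$$q(0)=y_0,\qquad g_i(q(t),t)\le o(t^k)\ \text{ as }t\downarrow0,\quad i=1,\dots,r.\tag{4}$$

They say that, among the Taylor coefficients of $g_i(q(t),t)$ of orders $0,\dots,k$, the first nonzero one, if any, is negative. For $k=1$ this is the linearized system of Ref. 1 for $\dot y=q'(0)$.

**THEOREM 2.** *Let the $g_i$ be of class $C^k$, let $y_0\in S(0)$, and let (3) hold for a real number $d$ with $1\le d\le k$. Then (4) has a solution. For each solution $q$ there are points $y(t)\in S(t)$, with $y(0)=y_0$, such that*

$$y(t)=q(t)+o(t^{k/d})\qquad(t\downarrow0).$$

*In particular, $y$ has the right-hand derivative $q'(0)$.*

The substance of Theorem 2 is that (4) can be solved. The last two assertions then follow at once from (3).

## III. PROOFS OF THEOREMS 1 AND 2

We take $y_0=0$. Sequences are indexed by $\nu$, which is usually suppressed. For positive sequences, $a\ll b$ means $a/b\to0$, and $a\asymp b$ means that $a/b$ has a finite positive limit.

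A *scale* is a collection of positive sequences

$$t\ll\eta_1\ll\dots\ll\eta_l\ll1,\qquad l\ge0,\tag{5}$$

such that the ratio of any two monomials $\eta^\alpha t^m$ has a limit in $[0,\infty]$. Put $\eta_0=1$. By (5), for integers $m,m'$ and $0\le j,j'\le l$,

$$\eta_jt^m\asymp\eta_{j'}t^{m'}\quad\text{only if}\quad j=j'\text{ and }m=m'.\tag{6}$$

Write $\eta Z=(\eta_1Z_1,\dots,\eta_lZ_l)$ and $\mathbf 1=(1,\dots,1)$.

Let $h(z,t)=\sum h_{\alpha m}z^\alpha t^m$ be a nonzero polynomial on $E^l\times E^1$. Call a nonzero term *dominant* if its monomial $\eta^\alpha t^m$ has the largest order among the nonzero terms. Let $\mu$ be the monomial of one dominant term. The *leading polynomial* of $h$ is

$$G(Z)=\lim_\nu\frac{h(\eta Z,t)}{\mu}
=\sum_{\text{dominant}}h_{\alpha m}\Big(\lim_\nu\frac{\eta^\alpha t^m}{\mu}\Big)Z^\alpha.\tag{7}$$

For each $\alpha$, at most one $m$ occurs in this sum. There is therefore no cancellation, and $G\ne0$.

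If $\eta_j=t^{(b-j)/b}$, the same definition applies to a nonzero convergent power series $h$. In that case $h(\eta Z,t)$ is a power series in $t^{1/b}$ whose coefficients are polynomials in $Z$, and $G$ is the first nonzero coefficient.

**LEMMA 3.** *In either case, suppose that $G$ is convex and $G(\mathbf 1)\le0$. Then:*

*(i) $G(\mathbf 1/2)<0$.*

*(ii) Fix a sufficiently small $\lambda>0$, then a sufficiently large $\nu$, and put $c=\lambda\eta^\nu/t_\nu$. Then $h(c\tau,\tau)<0$ for all small $\tau>0$.*

*Proof.* Write $G=L+H$, where $L$ consists of the terms of degree at most one. By (6), $L$ has at most one term. The polynomial $H$ is convex and vanishes at $0$ together with its gradient. Hence $H\ge0$.

Suppose $L=0$. Then $H(\mathbf 1)=0$, so $H$ vanishes on the segment from $0$ to $\mathbf 1$. Being a polynomial, it vanishes on the whole line through these points. For every $Z$, every real $\tau$, and $0<\varepsilon<1$, convexity gives

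$$H(Z+\tau\mathbf 1)\le(1-\varepsilon)H\Big(\frac Z{1-\varepsilon}\Big)+\varepsilon H\Big(\frac{\tau\mathbf 1}{\varepsilon}\Big)
=(1-\varepsilon)H\Big(\frac Z{1-\varepsilon}\Big).$$

Letting $\varepsilon\to0$, we obtain $H(Z+\tau\mathbf 1)\le H(Z)$ for all $\tau$. Thus

$$\sum_j\frac{\partial H}{\partial Z_j}=0.$$

A monomial $Z^\alpha$ occurs in $\partial H/\partial Z_j$ only if $\eta^\alpha\eta_jt^m\asymp\mu$ for some $m$. By (6), this can happen for at most one $j$. The partial derivatives thus have no monomials in common, and each must vanish. This gives $G=0$, a contradiction.

Hence $L\ne0$. Since $L(\mathbf 1)\le-H(\mathbf 1)\le0$, we have

$$L=-\kappa\quad\text{or}\quad L=-\kappa Z_j,\qquad\kappa>0.\tag{8}$$

The convex function $\lambda\mapsto G(\lambda\mathbf 1)$ is therefore negative for small $\lambda>0$. It is nonpositive at $\lambda=1$, and (i) follows.

For (ii), let $D$ be the total degree in $(z,t)$ of the term of $h$ that gives rise to $L$. Then $\mu\asymp t^D$ or $\mu\asymp\eta_jt^{D-1}$. In both cases $\mu\ll t^{D-1}$.

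By (5), a monomial $\eta^\alpha t^m$ of total degree less than $D$ is eventually at least $t^{D-1}$. No such monomial can occur in $h$. So the homogeneous part $h_D$ of degree $D$ is the lowest nonzero homogeneous part of $h$.

Apply (7) to the terms of $h_D$ alone. The limit consists of $L$ and some of the terms of $H$, so

$$\lim_\nu\frac{h_D(\lambda\eta,t)}\mu=L(\lambda\mathbf 1)+O(\lambda^2).$$

By (8), this is negative for small $\lambda>0$. For such a $\lambda$ and large $\nu$, homogeneity gives $h_D(c,1)<0$. Finally,

$$h(c\tau,\tau)=h_D(c,1)\tau^D+O(\tau^{D+1}).$$

Q.E.D.

For finitely many functions $h$ and a common scale, the same $\lambda$ and $\nu$, and hence the same $c$, can be used for all of them.

*Proof of Theorem 1.* We use the curve selection lemma (Ref. 6). It states that if a set is defined near a point of its closure by finitely many strict or weak analytic inequalities, then an analytic curve starts at that point and lies in the set for all small positive values of its parameter.

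Apply it at the origin to the set $\{(y,t):t>0,\ y\in S(t)\}$, obtaining a curve $(y(u),t(u))$. After an analytic change of parameter, $t=u^b$ for a positive integer $b$. Grouping the powers of $u$ by their residues modulo $b$ gives (2), with analytic $a_j$ and $a_0(0)=0$. Any sequence $t\downarrow0$, together with the $\eta_j$ of (2), is a scale.

Put

$$Y(z,t)=a_0(t)+\sum_{j\ge1}a_j(t)z_j,\tag{9}$$

and let $h_i(z,t)=g_i(Y(z,t),t)$. This function is analytic near the origin and convex in $z$ there for $t\ge0$. Also $h_i(\eta,t)\le0$.

If $h_i$ is not identically zero, (7) shows that its leading polynomial is convex and is nonpositive at $\mathbf 1$. Lemma 3(ii) gives a vector $c$ such that $h_i(ct,t)\le0$ for all $i$ and all small $t\ge0$. Take $y(t)=Y(ct,t)$. Q.E.D.

*Proof of Theorem 2.* Putting $y=0$ in (3) shows that $\operatorname{dist}(0,S(t))\to0$. Choose $t_\nu\downarrow0$, and let $y^\nu$ be the point of $S(t_\nu)$ nearest to $0$.

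By Lemma 11 of the Appendix, along a subsequence there are a scale and polynomial vectors $a_j$, with $a_0(0)=0$, such that

$$y^\nu=Y(\eta,t)+O(t^{k+1}),\tag{10}$$

where $Y$ is defined by (9). Put $\sigma=|y^\nu|+t$.

By (6), the nonzero vectors $a_j(t)\eta_j$, $j\ge0$, have pairwise different orders. The norm of their sum is thus asymptotic to the largest of their norms, and so each of them is $O(\sigma)$. Consequently $Y(\eta Z,t)=O(\sigma)$ for each fixed $Z$.

Let $P_i$ be the Taylor polynomial of $g_i$ of degree $k$ at the origin, and put $h_i(z,t)=P_i(Y(z,t),t)$. For each fixed $Z$,

$$g_i(Y(\eta Z,t),t)=h_i(\eta Z,t)+o(\sigma^k).\tag{11}$$

If $h_i\ne0$, let $\mu_i$ and $G_i$ be as in (7). Call $i$ *negligible* if $h_i=0$ or $\mu_i\ll\sigma^k$. After passing to a subsequence, we may assume that $\mu_i/\sigma^k$ is bounded away from zero for every other $i$.

If $i$ is not negligible, (11) gives

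$$G_i(Z)=\lim_\nu\frac{g_i(Y(\eta Z,t),t)}{\mu_i}.$$

Hence $G_i$ is convex. Since $g_i$ is locally Lipschitz and $g_i(y^\nu,t)\le0$, (10) gives $G_i(\mathbf 1)\le0$. Lemma 3 therefore applies to $h_i$.

We next show that $\sigma=O(t)$. Consider the points

$$x^\nu=Y(\eta/2,t)=\tfrac12y^\nu+O(t).$$

If $i$ is not negligible, then $g_i(x^\nu,t)<0$ eventually, by Lemma 3(i). If $i$ is negligible, then $g_i(x^\nu,t)=o(\sigma^k)$, by (11). Since $k\ge d$, the error bound yields $\operatorname{dist}(x^\nu,S(t))=o(\sigma)$. By the choice of $y^\nu$,

$$|y^\nu|\le|x^\nu|+o(\sigma)\le\tfrac12|y^\nu|+O(t)+o(\sigma).$$

Thus $\sigma=O(t)$.

It follows that a negligible $h_i$ has no term of total degree $k$ or less. Indeed, the monomial of such a term would eventually be at least $t^k$, whereas $\mu_i\ll t^k$.

Choose $c$ by Lemma 3(ii) for the indices that are not negligible, taking $c=0$ if there are none. Now let $t$ range over all small positive numbers, and put $q(t)=Y(ct,t)$. Then $q(0)=0$, and each $h_i(ct,t)$ is either negative or $O(t^{k+1})$. By Taylor's theorem,

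$$g_i(q(t),t)=h_i(ct,t)+o(t^k)\le o(t^k).$$

So $q$ solves (4). Q.E.D.

## IV. UNIQUE SOLUTIONS AND CONVEX PROGRAMS

Uniqueness at $t=0$ supplies the convergence required in Theorem 1:

$$S(0)=\{y_0\},\quad t_\nu\downarrow0,\quad y^\nu\in S(t_\nu)\quad\Longrightarrow\quad y^\nu\to y_0.\tag{12}$$

Otherwise, infinitely many of the segments from $y_0$ to $y^\nu$ would cross a fixed small sphere about $y_0$. At a crossing point, convexity gives $g_i\le\max\{0,g_i(y_0,t_\nu)\}$. A limit of crossing points would then be a second element of $S(0)$.

We can now say exactly which functions are defined by convex analytic inequalities near a parameter value.

**THEOREM 4.** *Let the $g_i$ be analytic, and convex in $y$ for both signs of $t$. Suppose that (1) has exactly one solution $y(t)$ for each $t$ near $0$.*

*(i) There are functions $y_+$ and $y_-$, analytic near $0$, such that $y=y_+$ for small $t\ge0$ and $y=y_-$ for small $t\le0$.*

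*(ii) If $r\le2$, then $y_+=y_-$, so that $y$ is analytic at $0$.*

*Conversely, every pair of analytic functions with $y_+(0)=y_-(0)$ arises from such a system with $r=3$.*

*Proof.* Part (i) follows from (12) and Theorem 1, applied to $t$ and to $-t$.

For (ii), suppose first that every $g_i(y_+(t),t)$ vanishes identically. Then $y_+(t)$ is also a solution for $t<0$, and $y_+=y_-$.

Otherwise some inequality is strict at $y_+(t)$ for all small $t>0$. Uniqueness then requires $r=2$; let the strict inequality be the second. Uniqueness also implies that $g_1(\cdot,t)$ has a local minimum, equal to zero, at $y_+(t)$. Hence

$$g_1(y_+(t),t)=0,\qquad\nabla_yg_1(y_+(t),t)=0.$$

By analyticity, these identities persist for $t<0$. Convexity gives $g_1(\cdot,t)\ge0$ there, and so $g_1(y_-(t),t)=0$. This identity in turn persists for $t>0$.

For $t>0$, the segment from $y_+(t)$ to $y_-(t)$ therefore satisfies the first inequality. Its points near $y_+(t)$ also satisfy the second. By uniqueness the segment is a single point.

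For the converse, put $w=y_+-y_-$ and take

$$(y-y_+)\cdot(y-y_-)\le0,\qquad t\,w\cdot(y_+-y)\le0,\qquad t\,w\cdot(y_--y)\le0.$$

The first inequality describes the ball with diameter $[y_-,y_+]$, which is a point when $t=0$. For $t>0$, the second leaves only $y_+$, which satisfies the third. For $t<0$, the third leaves only $y_-$, which satisfies the second. Q.E.D.

For a single inequality, the error bound of Theorem 2 can be checked at $t=0$. The estimate in the following proof is of a kind familiar for convex functions of finite type (Ref. 12).

**COROLLARY 5.** *Let (1) consist of one inequality $g\le0$ of class $C^k$, solvable for all small $t>0$. Suppose that $g(y_0,0)=0$ and that $g(y,0)\ge\kappa|y-y_0|^d$ near $y_0$, where $\kappa>0$ and $d$ is an integer with $2\le d\le k$. Then (3) holds, and so do the conclusions of Theorem 2.*

*Proof.* For a unit vector $u$, let $T(\tau)$ be the Taylor polynomial of degree $d$ of $g(y+\tau u,t)-g(y,t)$. At $(y,t)=(y_0,0)$, the growth condition shows that $T\ne0$ for every $u$. By compactness, the largest absolute value of a coefficient of $T$ is bounded away from zero, for all $u$ and all $(y,t)$ near $(y_0,0)$.

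Equivalence of norms on polynomials of degree $d$ now gives

$$\max_{0\le\tau\le\delta}|T(\tau)|\ge\kappa'\delta^d\qquad(0<\delta\le1)$$

with a fixed $\kappa'>0$. The Taylor remainder is uniformly $o(\delta^d)$.

Let $x\notin S(t)$ be near $y_0$. Let $y$ be its nearest point in $S(t)$, and write $x=y+\delta u$. Since $S(0)=\{y_0\}$, (12) shows that $y$ is near $y_0$. The convex function $g(y+\tau u,t)$ vanishes at $\tau=0$ and is positive on $(0,\delta]$. Its maximum on $[0,\delta]$ is therefore $g(x,t)$, and $g(x,t)\ge\kappa'\delta^d/2$. Q.E.D.

We turn to the program

$$v(t)=\inf\{f(y,t):y\in S(t)\},\tag{13}$$

where $f$ is also convex in $y$ for $t\ge0$. Fractional powers can occur here. The program $\min\{y:y^{2b}\le t^{2a}\}$ has the value $-t^{a/b}$, so every positive rational exponent is possible. The sign, however, is forced.

**COROLLARY 6.** *Let $f$ and the $g_i$ be analytic. Suppose that (13) has minimizers $y^\nu\to y_0\in U$ for some sequence $t_\nu\downarrow0$.*

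*(i) If $v(t)=P(t)+\gamma t^e+o(t^e)$ as $t\downarrow0$, where $P$ is a polynomial, $e>0$ is not an integer, and $\gamma\ne0$, then $\gamma<0$.*

*(ii) The value $v(t)$ agrees for small $t>0$ with a function analytic at $0$ if and only if there is an analytic curve $y(t)$, with $y(0)=y_0$, that is optimal for all small $t>0$.*

*Proof.* For (i), let $N=\lfloor e\rfloor$. Adjoin to (1) a new unknown $z$ and the convex inequality

$$f(y,t)-P(t)-t^Nz\le0.\tag{14}$$

The enlarged system has solutions $(y^\nu,z^\nu)\to(y_0,0)$. By Theorem 1, it has a solution with $z(t)=O(t)$. Thus $v(t)\le P(t)+O(t^{N+1})$, which excludes $\gamma>0$.

For (ii), if $v$ agrees with an analytic function $\tilde v$, adjoin $f(y,t)-\tilde v(t)\le0$ to (1) and apply Theorem 1. Conversely, along an optimal curve, $v(t)=f(y(t),t)$. Q.E.D.

For polynomial data, the convergence assumption is unnecessary. We use the standard fact that a semialgebraic function of one variable has a convergent Puiseux expansion at $0^+$, with finitely many negative powers (Ref. 13).

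**COROLLARY 7.** *Let $U=E^n$, and let $f$ and the $g_i$ be polynomials in $(y,t)$, convex in $y$ for small $t\ge0$. Suppose that (1) is solvable for all small $t>0$. Then it has a solution, for small $t>0$, that is meromorphic at $0$. If $v(t)$ is finite for small $t>0$, the first nonintegral power in its Puiseux expansion, if any, has a negative coefficient.*

*Proof.* The function $\operatorname{dist}(0,S(t))$ is semialgebraic, so it is $O(t^{-M})$ for some integer $M\ge0$. Substitute $y=x/t^{M+1}$ and clear denominators. Theorem 1 applies at $x=0$ and gives the first assertion.

Let $\gamma t^e$ be the first nonintegral term of $v$. Let $P$ be the sum of the preceding terms, and put $N=\lfloor e\rfloor$. Choose a positive integer $b$ with $1/(2b)<e-N$.

Adjoin to (1) the inequality (14), with denominators cleared, and also $z^{2b}\le t$. For small $t>0$, this system is solvable with $z=t^{1/(2b)}$. It therefore has a meromorphic solution. For that solution $z\to0$, and hence $z=O(t)$. As before, $\gamma<0$. Q.E.D.

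## V. LOWER BOUNDS AND EXAMPLES

Say that $y$ has an *expansion of order $N$* if $y(t)=q(t)+o(t^N)$ as $t\downarrow0$, for some polynomial $q$. Theorem 2 provides such an expansion when $k\ge Nd$. For integral $d$, part (i) below shows that one derivative fewer is insufficient, even for linear inequalities. Part (ii) shows that $k\ge d$ is the exact condition for differentiability for every real $d$.

**THEOREM 8.** *In each of the following cases there is a system in one unknown that has a unique solution for every $t\ge0$ and satisfies (3).*

*(i) For any positive integers $N$ and $d$, the system can be linear in $y$ and of class $C^{Nd-1}$, with a solution that has no expansion of order $N$.*

*(ii) For any integer $k\ge1$ and real $d>k$, the system can be one convex inequality of class $C^k$, with $g(y,0)=|y|^d$, whose solution has an infinite right-hand derivative.*

*Proof of (i).* Let $\varphi(t)=t^N\sin(\log t)$ for $t>0$, and $\varphi(t)=0$ for $t\le0$. Take

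$$\pm y-t^N\le0,\qquad\pm t^{N(d-1)}(y-\varphi(t))\le0.$$

The derivative of order $m$ of $t^{Nd}\sin(\log t)$ is $O(t^{Nd-m})$. The data are therefore of class $C^{Nd-1}$. The unique solution is $\varphi$, which has no expansion of order $N$.

To verify (3), put $\delta=|y-\varphi(t)|$ and assume $\delta\le1$. If $\delta\ge4t^N$, then

$$|y|-t^N\ge\delta/2\ge\delta^d/2.$$

If $\delta<4t^N$, then $\delta^d\le4^{d-1}t^{N(d-1)}\delta$.

*Proof of (ii).* Choose $\beta$ with $k/d<\beta<1$. Let $\chi$ be smooth, equal to $1$ on $[-1,1]$, and zero outside $[-2,2]$. For large $R$, put

$$w(u)=u-\chi(u/R),\qquad\psi(u)=|w(u)|^d.$$

Then $w(1)=0$, $w'\ge1/2$, and $ww''=O(1/R)$ uniformly in $u$. Since $d>k$, the function $\psi$ is of class $C^k$. It is convex for large $R$, because for $u\ne1$,

$$\psi''=d\,|w|^{d-2}\big((d-1)w'^2+ww''\big)\ge0.$$

Define $g(y,t)=t^{\beta d}\psi(y/t^\beta)$ for $t>0$, and $g(y,t)=|y|^d$ for $t\le0$. For $t>0$,

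$$g(y,t)-|y|^d=t^{\beta d}\omega(y/t^\beta),$$

where $\omega(u)=\psi(u)-|u|^d$ is of class $C^k$ and has compact support. All derivatives of the right side of order at most $k$ are $O(t^{\beta d-k})$, uniformly in $y$. They tend to zero as $t\downarrow0$, so $g$ is of class $C^k$.

Finally, $g(t^\beta,t)=0$ and $g(y,t)\ge2^{-d}|y-t^\beta|^d$ for $t\ge0$. Thus (3) holds, and the unique solution is $t^\beta$. Q.E.D.

Without an error bound, smoothness gives nothing beyond the continuity asserted in (12).

**THEOREM 9.** *Every continuous function $\varphi:(-1,1)\to E^n$ is the unique solution of a single $C^\infty$ inequality that is convex in $y$.*

*Proof.* Let $\theta$ be a smooth convex function that vanishes on $(-\infty,0]$ and is positive elsewhere. For each interval $J$ with rational endpoints in $(-1,1)$, choose a smooth function $\chi_J\ge0$ that is positive exactly on the interior of $J$.

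Consider all functions

$$\chi_J(t)\,\theta(\varepsilon y_j-a),$$

where $\varepsilon=\pm1$, $a$ is rational, and $\varepsilon\varphi_j<a$ on $J$. There are countably many. Each is nonnegative, convex in $y$, and zero on the graph of $\varphi$. At any point off the graph, at least one is positive.

Add them with positive weights decreasing fast enough that every derivative of the series converges uniformly on compact sets. The sum $g$ satisfies $g\le0$ exactly on the graph. Q.E.D.

Convexity of the functions cannot be replaced by convexity of the sets they define. The functions $\pm(y^3-t)$ are analytic and quasiconvex in $y$. They satisfy (3) with $d=3$, since $|y^3-a^3|\ge|y-a|^3/4$. Yet they define $t^{1/3}$. Likewise, the minimum of $y_1+y_2$ on the convex set $\{y\ge0:y_1y_2\ge t\}$ is $2\sqrt t$, whose sign is the one excluded by Corollary 6.

Last, suppose that there are several parameters. By (12) and Theorem 1, a unique solution is analytic along every ray, up to and including its endpoint. The resulting estimates need not be uniform in the direction.

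**THEOREM 10.** *For every integer $N\ge2$ there are three polynomial inequalities, convex in one unknown $y$, with a unique solution $y(p)$ for every $p\in E^2$, such that $y(0)=0$ and*

$$\limsup_{p\to0}\frac{|y(p)|}{|p|^{1/N}}>0.$$

*Proof.* Put $D=p_1^{2N+2}+p_2^{2N}$, and take

$$\pm\big(Dy-p_1^{2N+1}p_2\big)\le0,\qquad y^{2N}-p_1^2\le0.$$

At $p=0$, the only solution is $y=0$. Elsewhere, the first two inequalities force $y=p_1^{2N+1}p_2/D$. Since

$$|p_2|\le D^{1/(2N)},\qquad|p_1|^{2N+1-1/N}\le D^{1-1/(2N)},$$

we have $|y|\le|p_1|^{1/N}$, and the third inequality holds. On the curve $p=(u^N,u^{N+1})$, the solution is $u/2$. Q.E.D.

## APPENDIX

## AN EXPANSION FOR CONVERGENT SEQUENCES

The following lemma gives an arbitrary convergent sequence the form (2), up to any prescribed power of $t$. We use the notation of Sec. III.

**LEMMA 11.** *Let $y^\nu\to0$ in $E^n$, let $t_\nu\downarrow0$, and let $N$ be a positive integer. Along a subsequence there are a scale (5) and polynomial vectors $a_0,\dots,a_l$, with $a_0(0)=0$, such that*

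$$y^\nu=a_0(t)+\sum_{j=1}^la_j(t)\eta_j+O(t^N).$$

*Proof.* Any sequence $x^\nu$ in a Euclidean space can be written, along a subsequence, as a finite sum

$$x^\nu=\sum_j\zeta_j^\nu v_j,\qquad\zeta_1\gg\zeta_2\gg\cdots,$$

with fixed orthonormal vectors $v_j$ and positive sequences $\zeta_j$. Indeed, if the sequence vanishes infinitely often, take the empty sum. Otherwise pass to a subsequence on which $x^\nu/|x^\nu|$ converges to a vector $v_1$. Put $\zeta_1=v_1\cdot x^\nu$, and repeat with the component orthogonal to $v_1$.

Apply this to the vector whose entries are the sequences $t^m$ and $t^my_i^\nu$, for $0\le m<N$ and $1\le i\le n$. Let $W$ be the real vector space spanned by these entries. The $\zeta_j$ belong to $W$ and span it. So each nonzero element of $W$ is asymptotic to a nonzero multiple of one $\zeta_j$.

All elements of $W$ are bounded. Moreover,

$$\text{if }w\in W\text{ and }m\ge0,\text{ then }t^mw=w'+O(t^N)\text{ for some }w'\in W.\tag{15}$$

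By a diagonal argument, we may assume that all ratios of monomials in $t$ and the $\zeta_j$ have limits in $[0,\infty]$.

Consider those $\zeta_j$ with $\zeta_j\gg t^N$. Call two of them equivalent if their ratio is $\asymp t^m$ for some integer $m$. From each class choose the member of largest order, and denote the chosen sequences by $\xi_0,\dots,\xi_l$. Since $1\in W$ and all elements of $W$ are bounded, one of them is $\asymp1$. Number it $\xi_0$ and replace it by $1$.

We claim that each $w\in W$ is a combination of the $\xi_j$ with coefficients polynomial in $t$, plus $O(t^N)$. This is clear if $w=O(t^N)$. Otherwise $w$ is asymptotic to $\gamma t^m\xi_j$ for some $\gamma\ne0$, some $m\ge0$, and some $j$. By (15), $t^m\xi_j=w'+O(t^N)$ with $w'\in W$. Then $w-\gamma w'$ belongs to $W$ and is zero or of smaller order than $w$. Only finitely many orders occur in $W$, so repeating this step proves the claim.

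For $j\ge1$, we have $t^N\ll\xi_j\ll1$, and $\xi_j$ does not have the order of an integer power of $t$. Hence

$$\xi_j=t^{m_j}\eta_j,\qquad0\le m_j<N,\qquad t\ll\eta_j\ll1,$$

for an integer $m_j$. The $\eta_j$ have different orders because the $\xi_j$ are inequivalent. After renumbering, they form a scale with $t$.

Apply the claim to each coordinate of $y^\nu$. This gives the expansion, and $a_0(0)=0$ because $y^\nu\to0$. Q.E.D.
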